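\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\LOD}{\mathrm{LOD}}

\begin{document}

\title{Support Recovery in Constrained Group Testing from One Convexity Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooling saves tests in large screening programs, but it can dilute an infected sample below the limit of detection. Li, Chai, Rao and Zhang recently modeled this effect and stated exact recovery guarantees for two score decoders, one for a known and one for an unknown number of positives. Their proofs control every score by Bernstein's inequality. In this work, we derive both guarantees, with smaller constants, from the chord bound for the exponential applied to a difference of two scores. The argument needs no concentration theorem, no second moments of scores and no score thresholds. Like the original proofs, it uses independence of the tests. This hypothesis is missing from the original statements, and we show that they are false for small error probabilities when one random vector of viral loads is shared by all pools. For that setting, the same argument gives corrected guarantees.
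\end{abstract}

\section{Introduction}
When only $k$ of $n$ individuals are infected, testing mixtures of specimens can be far cheaper than testing everyone. The idea goes back to Dorfman \cite{dorfman}, and its non-adaptive form, in which all $m$ pools are chosen in advance, is surveyed in \cite{survey}. Many fast decoders judge each sample by the outcomes of the pools that contain it. Chan et al.\ \cite{chan} analyzed such a rule under bit-flip noise, and Scarlett and Cevher \cite{scarlett} studied separate likelihood tests for the samples. Sharma and Murthy \cite{sharma} ranked samples by a weighted difference of their numbers of negative and positive pools. Up to a negative factor, this is the score considered below.

Recently, Li, Chai, Rao and Zhang \cite{source} used this score in a model with dilution, a limit of detection ($\LOD$) and dispensing errors. Their two theorems concern the decoder that keeps the top $k$ scores and the decoder that cuts the sorted scores at the largest gap. For the first, they compute two moments for each class of samples and apply Bernstein's inequality on either side of a midpoint threshold. For the second, they apply it again to keep each score within a quarter of the class separation from its mean. Channarond et al.\ \cite{channarond} had used such windows, with Hoeffding's inequality, for largest-gap clustering in block models. Hoeffding's inequality applied directly is too weak here: it gives a number of tests proportional to $p^{-2}$ rather than $p^{-1}$, where $p$ is the pooling probability. We know of no other proof of the theorems of \cite{source}.

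Our starting point is that both decoders see only differences of scores. A pool changes such a difference by an amount in a symmetric interval, and by zero if it contains neither sample. One chord of the exponential captures both facts. The contributions are the following.
\begin{enumerate}
\item For known $k$, we prove the guarantee of \cite[Theorem~1]{source} for independent tests by taking expectations in this chord inequality and summing over pairs.
\item For unknown $k$, we obtain the guarantee of \cite[Theorem~2]{source} from the same estimate and one use of the Cauchy--Schwarz inequality. Both theorems hold for all the original parameters, with fewer tests.
\item We show that independence cannot be dropped. With shared random loads, every decoder has an error floor. Since our theorems allow unequal loads, conditioning on the loads yields a valid replacement.
\end{enumerate}

The ingredients are classical. The chord bound is the first step in Hoeffding's work \cite{hoeffding}, and Schapire and Singer \cite{schapire} treat zero increments separately in their analysis of boosting with abstentions. Bounding the exponential of a maximum by a sum is standard \cite[Section~2.5]{blm}. Pairwise comparison of scores appears, for example, in the sub-Gaussian analysis of quantitative group testing by Li, Sangwan, Li and Mazumdar \cite{qgt}. What we add is a combination of these steps that covers both decoders without losing constants.

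Section~\ref{sec:model} recalls the model and the claims of \cite{source}. Sections~\ref{sec:known} and~\ref{sec:blind} treat the two decoders, Section~\ref{sec:shared} deals with shared loads, and Section~\ref{sec:end} concludes. The proofs are in the appendices and use no result of the cited papers.

\textit{Notation:} We write $\mathbb{I}(\cdot)$ for an indicator, $\Phi$ for the standard normal distribution function and $\log$ for the natural logarithm. Throughout, $1\le k<n$ and $0<\delta<1$.

\section{Problem Formulation}\label{sec:model}
\subsection{System Model}
We recall the model of \cite{source}. A set $\cS\subset\{1,\ldots,n\}$ of $k$ samples is positive. The viral loads satisfy $\log_{10}x_j\sim\mathcal{N}(\mu_x,\sigma_x^2)$ for $j\in\cS$, with $\sigma_x>0$, and $x_j=0$ otherwise. Sample $j$ enters pool $i$ when $A_{i,j}=1$, where $A_{i,j}$ is Bernoulli with parameter $p\in(0,\frac12)$. Its relative volume error $\epsilon_{i,j}$ is $\mathcal{N}(0,\sigma_\epsilon^2)$ truncated to $[-\epsilon_{\max},\epsilon_{\max}]$, with $\epsilon_{\max}<1$. All these variables are independent. For a given $\LOD>0$, the outcome of pool $i$ is
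\begin{equation}\label{eq:model}
\tilde y_i=\mathbb{I}\left(\frac{\sum_j(1+\epsilon_{i,j})A_{i,j}x_j}{\sum_j(1+\epsilon_{i,j})A_{i,j}}\ge\LOD\right),
\end{equation}
and an empty pool is negative. The noiseless case is $\sigma_\epsilon=0$.

For a dilution level $d_T>1$, put
\begin{gather*}
\Phi_{d_T}=\Phi\left(\frac{\mu_x-\log_{10}(d_T\LOD)}{\sigma_x}\right),\quad \rho=(1-p)^k,\\
\kappa=1+\frac{\sigma_\epsilon^2}{1-\epsilon_{\max}^2},\quad
\eta=\frac{1+(n-1)p\kappa}{d_T}.
\end{gather*}
The theorems of \cite{source} assume
\begin{equation}\label{eq:pcond}
p\le\frac{2(d_T-1)\Phi_{d_T}-d_T}{2(n-1)\kappa\Phi_{d_T}+kd_T},
\end{equation}
together with a range for $d_T$ that we do not need. Clearing the denominator turns \eqref{eq:pcond} into
\begin{equation}\label{eq:cond}
\Phi_{d_T}(1-\eta)\ge\frac{1+kp}{2}.
\end{equation}

\subsection{Problem Formulation}
The aim is to recover $\cS$ from $A$ and $\tilde y$. Given weights $a,b>0$, the score of sample $j$ is
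\begin{equation}\label{eq:score}
X_j=\sum_{i=1}^m A_{i,j}\bigl((a+b)\tilde y_i-b\bigr).
\end{equation}
Set $r=\max(a,b)/(a+b)$. Let $\Delta\tilde p$ be the value of $\PP(\tilde y_i=1\mid A_{i,j}=1)$ for a positive $j$ minus its value for a negative $j$, with the loads averaged out. Theorems~1 and~2 of \cite{source} assert exact recovery with probability at least $1-\delta$ when, respectively,
\begin{align}
m&\ge\frac{4(2r^2+\Delta\tilde p\,r/3)\log(n/\delta)}{p(\Delta\tilde p)^2},\label{eq:old1}\\
m&\ge\frac{16(2r^2+\Delta\tilde p\,r/6)\log(2n/\delta)}{p(\Delta\tilde p)^2}.\label{eq:old2}
\end{align}

We say that the \emph{tests are independent} if, for the fixed set $\cS$, the pairs $((A_{i,j})_{j\le n},\tilde y_i)$, $i\le m$, are independent and identically distributed. Two versions of the model must be distinguished. They have the same law for a single test, and hence the same $\Delta\tilde p$.
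\begin{itemize}
\item \emph{Resampled loads.} The positive loads are drawn afresh for each pool, so the tests are independent. This is the law analyzed in \cite[Appendices B and C]{source}, where the terms of \eqref{eq:score} are treated as independent with load-averaged means.
\item \emph{Shared loads.} One vector $x$ serves all pools, as in the model description and simulations of \cite{source}. The tests are then independent only conditionally on $x$.
\end{itemize}
We prove that \eqref{eq:old1} and \eqref{eq:old2} suffice for resampled loads. For shared loads, we refute and then correct the assertions.

\section{Decoding with Known Sparsity Level}\label{sec:known}
\subsection{Score-Based Decoder}
The score-based decoder \cite[Algorithm~1]{source} returns a set $\hS$ of $k$ samples with the highest scores. However ties are broken, it succeeds if
\begin{equation*}
G\triangleq\min_{j\in\cS,\ l\notin\cS}(X_j-X_l)>0.
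\end{equation*}

\subsection{Theoretical Performance Guarantees}
Write $u\sim v$ when $u$ and $v$ are both positive or both negative, allowing $u=v$. For independent tests, define
\begin{gather*}
q_j=\PP(\tilde y_i=1\mid A_{i,j}=1),\\
\Delta=\min_{j\in\cS,\ l\notin\cS}(q_j-q_l),\qquad
\omega=\max_{u\sim v}(q_u-q_v).
\end{gather*}
The laboratory model enters only through these numbers. Part~(i) of the next lemma is the gap estimate of \cite[Lemma~1]{source}, which we reprove along the same lines for completeness. Part~(ii) is needed only in Section~\ref{sec:shared}.

\begin{lemma}\label{lem:gap}
Assume \eqref{eq:cond}.
\begin{enumerate}
\item[(i)] For resampled loads, $\omega=0$ and $\Delta=\Delta\tilde p\ge\rho/2$.
\item[(ii)] For fixed loads with $x_j\ge d_T\LOD$ for all $j\in\cS$, we have $\Delta>\rho/2$ and $\Delta-\omega\ge\rho-2\eta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{app:gap}.
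\end{proof}

\begin{theorem}[Known Sparsity Level]\label{thm:known}
Suppose that the tests are independent and $\Delta>0$. For any $a,b>0$, the score-based decoder has $\PP(\hS=\cS)\ge1-\delta$ whenever
\begin{equation}\label{eq:new1}
m\ge\frac{4r^2\log(kn/\delta)}{p\Delta^2}.
\end{equation}
In particular, \eqref{eq:old1} suffices for resampled loads under \eqref{eq:pcond}.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:known}.
\end{proof}

\begin{remark}
For fixed $k$ and $\delta$, the coefficient of $\log n$ in \eqref{eq:new1} is less than half of that in \eqref{eq:old1}. If $p=1/(2k+1)$ satisfies \eqref{eq:pcond}, then $\Delta>1/4$ in both cases of Lemma~\ref{lem:gap}, and $\mathcal{O}(k\log(n/\delta))$ tests are enough.
\end{remark}

\section{Blind Decoding with Unknown Sparsity Level}\label{sec:blind}
\subsection{Max-Gap Decoder}
The max-gap decoder \cite[Algorithm~2]{source} is given only an upper bound $K\ge k$. It sorts the scores in decreasing order, finds the largest gap between neighbors among the first $K$ positions, and returns the samples above that gap. Let
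\begin{equation*}
W\triangleq\max_{u\sim v}(X_u-X_v)\ge0.
\end{equation*}
The decoder succeeds if $G>W$. Indeed, the positives then fill the first $k$ positions and the $k$-th gap equals $G$. Every other gap lies within one class and is at most $W$.

\subsection{Theoretical Performance Guarantees}
\begin{theorem}[Unknown Sparsity Level]\label{thm:blind}
Suppose that the tests are independent and $\Delta>\omega$. For any $a,b>0$, the max-gap decoder has $\PP(\hS=\cS)\ge1-\delta$ whenever
\begin{equation}\label{eq:new2}
m\ge\frac{16r^2\log\bigl(\sqrt{kn^3}/\delta\bigr)}{p(\Delta-\omega)^2}.
\end{equation}
In particular, \eqref{eq:old2} suffices for resampled loads under \eqref{eq:pcond}.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:blind}.
\end{proof}

\begin{remark}
The term $\omega$ accounts for unequal loads. A gap between strong and weak positives does not affect the score-based decoder, but it competes with the gap that the blind decoder must find.
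\end{remark}

\section{Shared Loads and Numerical Examples}\label{sec:shared}
\subsection{Error Floor and Corrected Guarantees}
A log-normal load can lie below the $\LOD$ before any dilution. If all pools use the same loads, further tests cannot remedy this.

\begin{proposition}\label{prop:floor}
Let the loads be shared and let $\cS$ be a uniformly random $k$-set. Put $\theta=\Phi((\log_{10}\LOD-\mu_x)/\sigma_x)>0$. For every $m$ and every decoder,
\begin{equation*}
\PP(\hS\ne\cS)\ge\theta^k\left(1-\binom nk^{-1}\right).
\end{equation*}
The same bound therefore holds for at least one fixed $\cS$.
\end{proposition}

Thus, with shared loads, both theorems of \cite{source} fail for all $\delta<\theta^k/2$. The following holds instead.

\begin{corollary}\label{cor:shared}
Let the loads be shared and assume \eqref{eq:pcond}. Then
\begin{equation*}
\PP(\hS=\cS)\ge(1-\delta)\,\Phi_{d_T}^{\,k}
\end{equation*}
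for the score-based decoder if \eqref{eq:new1} holds with $\rho/2$ in place of $\Delta$, and for the max-gap decoder if \eqref{eq:new2} holds with $\rho-2\eta$ in place of $\Delta-\omega$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:shared}.

\subsection{Numerical Examples}
The floor can be large. Take $n=100$, $k=1$, $p=0.01$, $\LOD=1$, $\mu_x=\sigma_x=2$, $\sigma_\epsilon=0$ and $d_T=10$. Then $\Phi_{d_T}=\Phi(1/2)$, and the right side of \eqref{eq:pcond} exceeds $0.016$. The range for $d_T$ in \cite[Lemma~1]{source} is also met, with $\alpha=0.8$ in the notation used there. Yet every decoder fails with probability at least $0.99\,\Phi(-1)>0.15$, for every $m$.

Weak loads may also explain the success rates $0.91$, $0.70$, $0.41$ and $0.31$ reported in \cite{source} for $\LOD=1,10,50,100$. Those simulations use $n=5000$, $k=10$, $p=1/32$, $\mu_x=6.39$ and $\sigma_x=1.83$. The probabilities that all ten loads exceed $np\cdot\LOD$ are about $0.90$, $0.66$, $0.41$ and $0.29$. This comparison is only heuristic and is not used in any proof.

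\section{Conclusion}\label{sec:end}
For independent tests, one chord inequality for score differences gives both recovery guarantees of \cite{source} with smaller constants. Because it does not require equal means within a class, it also applies conditionally on the viral loads. With shared random loads, an allowance for undetectable positives is unavoidable.

\appendices
\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
\begin{proof}
A positive pool must contain a positive sample, so $q_l\le1-\rho$ for $l\notin\cS$. By symmetry, these $q_l$ are all equal.

Now let $j\in\cS$ and $A_{i,j}=1$. The ratio in \eqref{eq:model} is at least $x_j/V$, where
\begin{equation*}
V=1+\sum_{l\ne j}\frac{1+\epsilon_{i,l}}{1+\epsilon_{i,j}}A_{i,l}
\end{equation*}
is independent of $A_{i,j}$ and of the loads. Each error $\epsilon$ is symmetric with $\E\epsilon^2\le\sigma_\epsilon^2$, so
\begin{equation*}
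\E\frac1{1+\epsilon}=\E\frac1{1-\epsilon^2}=1+\E\frac{\epsilon^2}{1-\epsilon^2}\le\kappa.
\end{equation*}
Markov's inequality gives $\PP(V>d_T)\le\eta$, and hence
\begin{equation*}
q_j\ge\PP(x_j\ge d_T\LOD)\,(1-\eta).
\end{equation*}
Since $\rho\ge1-kp$, condition \eqref{eq:cond} implies $\Phi_{d_T}(1-\eta)\ge1-\rho/2$.

In case (i), the positive samples therefore have a common value $q_j\ge1-\rho/2$, which proves the claim. In case (ii), they have $q_j\in[1-\eta,1]$, so $\Delta\ge\rho-\eta$ and $\omega\le\eta$. Finally, $\eta<\rho/2$ because $\Phi_{d_T}<1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:known}}\label{app:known}
Both theorems rest on the following estimate.

\begin{lemma}\label{lem:chord}
Suppose that the tests are independent. For each $s>0$ there is $\lambda>0$ such that, for all samples $u,v$,
\begin{equation*}
\E e^{\lambda(X_u-X_v)}\le e^{mp\left(s^2+s(q_u-q_v)/r\right)}.
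\end{equation*}
\end{lemma}
\begin{proof}
Scaling $(a,b)$ only rescales $\lambda$, so assume $\max(a,b)=1$ and thus $a+b=1/r$. Pool $i$ contributes
\begin{equation*}
Z_i=(A_{i,u}-A_{i,v})(\tilde y_i/r-b)\in[-1,1]
\end{equation*}
to $X_u-X_v$, and $\E Z_i=p(q_u-q_v)/r$. Choose $\lambda$ with $\sinh\lambda=s$. Then
\begin{equation}\label{eq:chord}
e^{\lambda Z_i}\le1+sZ_i+\frac{s^2}{2}(A_{i,u}+A_{i,v}).
\end{equation}
Indeed, both sides equal $1$ if $A_{i,u}=A_{i,v}=0$. Otherwise, use the chord bound $e^{\lambda z}\le\cosh\lambda+z\sinh\lambda$ on $[-1,1]$, together with $\cosh\lambda=\sqrt{1+s^2}\le1+s^2/2$.

The right side of \eqref{eq:chord} has mean $1+p(s^2+s(q_u-q_v)/r)$. Apply $1+t\le e^t$ and multiply over the $m$ independent tests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
The variable $e^{-\lambda G}$ is at most the sum of $e^{\lambda(X_l-X_j)}$ over $j\in\cS$ and $l\notin\cS$. So for every $s>0$, Lemma~\ref{lem:chord} gives
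\begin{equation}\label{eq:G}
\E e^{-\lambda G}\le kn\,e^{mp(s^2-s\Delta/r)}.
\end{equation}
With $s=\Delta/(2r)$ and $m$ as in \eqref{eq:new1},
\begin{equation*}
\PP(G\le0)\le\E e^{-\lambda G}\le kn\,e^{-mp\Delta^2/(4r^2)}\le\delta.
\end{equation*}
For resampled loads, $\Delta=\Delta\tilde p>0$ by Lemma~\ref{lem:gap}. Then \eqref{eq:old1} implies \eqref{eq:new1}, because $kn/\delta\le(n/\delta)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}
\begin{proof}
Summing Lemma~\ref{lem:chord} over the pairs $u\sim v$ gives $\E e^{\lambda W}\le n^2e^{mp(s^2+s\omega/r)}$. By the Cauchy--Schwarz inequality and \eqref{eq:G},
\begin{align*}
\PP(G\le W)&\le\E e^{\lambda(W-G)/2}\le\sqrt{\E e^{\lambda W}\,\E e^{-\lambda G}}\\
&\le\sqrt{kn^3}\,e^{mp\left(s^2-s(\Delta-\omega)/(2r)\right)}.
\end{align*}
For $s=(\Delta-\omega)/(4r)$, the exponent is $-mp(\Delta-\omega)^2/(16r^2)$, so \eqref{eq:new2} makes the bound at most $\delta$. For resampled loads, $\Delta-\omega=\Delta\tilde p>0$ by Lemma~\ref{lem:gap}. Then \eqref{eq:old2} implies \eqref{eq:new2}, because $\sqrt{kn^3}/\delta\le(2n/\delta)^2$.
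\end{proof}

\section{Proofs for Shared Loads}\label{app:shared}
\begin{proof}[Proof of Proposition~\ref{prop:floor}]
The event that all $k$ positive loads are below the $\LOD$ has probability $\theta^k$ and is independent of $(\cS,A)$. On this event every test is negative, since the ratio in \eqref{eq:model} is a weighted average of loads. Conditionally on it, the output of the decoder is independent of $\cS$, and so is correct with probability at most $\binom nk^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shared}]
With probability $\Phi_{d_T}^{\,k}$, all positive loads are at least $d_T\LOD$. Conditionally on any such $x$, the tests are independent and Lemma~\ref{lem:gap}(ii) holds. Theorems~\ref{thm:known} and~\ref{thm:blind} then give conditional success probability at least $1-\delta$.
\end{proof}

\end{document}
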